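\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\I}{\mathbb I}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\unlab}{\mathrm{unlab}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\PTD}{\mathrm{PTD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the asymptotic normality of prediction-powered\\ smoothed quantile regression: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takeishi, Ding and He recently proved that two convolution-smoothed, prediction-powered estimators for quantile regression are asymptotically normal, even when the linear model is misspecified.
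This paper gives a short, self-contained proof of both results.
Smoothing is treated as noise added to the outcome, so that one inequality for half-spaces yields both the root-$n$ rate and the linear expansion of every root of the estimating equation.
That inequality is proved from second moments and a single covering of space by cones, without Vapnik--Chervonenkis theory, symmetrization or entropy integrals.
The proof also needs fewer assumptions: the lower bound on the bandwidth is dropped, two moments of the covariates replace four, and the kernel may be any density with mean zero and finite variance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB78} describes how covariates affect different parts of the distribution of an outcome, and its coefficients remain interpretable when the linear model is wrong \citep{ACF06}.
When the outcome is expensive to measure and a surrogate is cheap, prediction-powered inference \citep{A23} uses the surrogate to reduce variance.
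The correction can be applied to the score or, as in \citet{CC00} and \citet{K25}, to the estimator itself.

\citet{TDH26}, henceforth TDH, combine each correction with the convolution smoothing of \citet{FGH21} and \citet{HPTZ23}.
Their main result, stated in their Propositions 3.2 and 3.4, is the asymptotic normality of the two resulting estimators.
The score-corrected estimator is the harder one.
It is an arbitrary root in $\R^p$ of an equation that need not come from a convex loss, the equation changes with the bandwidth $h_n$, and the surrogate need not have a density.

The proof of TDH establishes in turn the existence of a root, consistency, a preliminary rate $o_p(h_n)$, a linear expansion in smoothed scores, and the replacement of these by unsmoothed scores.
It draws on general theorems for Z-estimators, permanence properties of Vapnik--Chervonenkis (VC) classes, uniform covering bounds and an entropy maximal inequality.
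Among related arguments, \citet{YSW26} treat the score-corrected estimator in a correctly specified model.
They expand around a smoothed population target and invoke a uniform law of large numbers and uniform convergence of the smoothed Hessian.
Both papers assume $\sqrt n\,h_n\to\infty$ and four moments of the covariates.
For other smoothed quantile equations, \citet{CGKL19} work on a compact parameter set and state the uniform law and the convergence of the sample Jacobian as high-level conditions.

Our proof never differentiates the smoothed score. It rests on three observations.
\begin{enumerate}
\item The smoothed score is the ordinary score averaged over noise added to the outcome.
By Jensen's inequality, it inherits the maximal inequality for half-spaces with a constant free of $h_n$.
Applied on all of $\R^p$, this gives the existence of a root and the root-$n$ rate together.
Applied on a shrinking ball, it gives the expansion directly in unsmoothed scores.
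\item The half-space inequality has a short direct proof.
Space can be covered by at most $L$ cones, with $L$ depending only on the dimension, so that on each cone the problem recurs at half its size.
A variance bound then shows that the best constant $c$ satisfies $c\le 1+c/2+\sqrt L$.
\item The three regressions that make up the second estimator are all special cases of the first estimator, so they need no separate analysis.
\end{enumerate}
Beyond basic calculus and probability, including the central limit theorem for i.i.d.\ vectors, we quote only Brouwer's fixed point theorem and the Minkowski--Carath\'eodory theorem for cones.

Several of these ideas are borrowed.
Linearizing the population equation in place of the sample equation follows \citet{H67} and \citet{PP89}.
Viewing a smoothed empirical process as an average of translates follows \citet{Y92} and \citet{V94}.
Monotonicity of the population score along rays is used by TDH to prove consistency.
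The statement of the half-space inequality is classical, being a consequence of Theorems 2.6.7 and 2.14.1 of \citet{VW23}.
The covering by cones is a crude form of the cutting lemma of computational geometry, where recursion on the cells is a standard device.
We prove it by the random sampling method of \citet{C87}; \citet{BKMS19} use a closely related construction to approximate half-spaces.
The variance bound is that of \citet{ES81}.
Our contribution is the reduction described above, together with the derivation of the half-space inequality from the last two tools, which we have not seen elsewhere.

Section~\ref{sec:method} recalls the estimators, Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes.
The appendix contains the complete proofs.

\section{Model and estimators}\label{sec:method}

Fix $\tau\in(0,1)$ and let $\rho_\tau(u):=u\{\tau-\I(u<0)\}$.
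Let $Y\in\R$ be the outcome, $\hat Y\in\R$ its surrogate, and $X\in\R^p$ the covariates.
The labeled observations $(Y_i,\hat Y_i,X_i)$, $1\le i\le n$, are copies of $(Y,\hat Y,X)$.
The unlabeled observations $(\hat Y_i,X_i)$, $n<i\le n+N$, are copies of $(\hat Y,X)$.
All $n+N$ observations are independent.
The target $\beta_0$ minimizes the population check loss, as in Assumption~\ref{as:id} below; the conditional quantile of $Y$ need not be linear in $X$.

\subsection{Score-debiasing convolution smoothed estimator (SD-CSE)}

Let $K$ be a probability density with distribution function $\mathcal K$, and let $h>0$.
The ordinary and smoothed scores are
\[
\psi(\beta;y,x):=\{\I(y<x^\top\beta)-\tau\}x,
\qquad
\psi_h(\beta;y,x):=\Big\{\mathcal K\Big(\frac{x^\top\beta-y}{h}\Big)-\tau\Big\}x .
\]
Throughout, $U$ denotes a variable with density $K$, independent of everything else. Then
\begin{equation}\label{eq:noise}
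\psi_h(\beta;y,x)=\E\,\psi(\beta;y+hU,x).
\end{equation}
For a deterministic bandwidth $h_n$ and a random $p\times p$ matrix $\hat W$, put
\[
\hat\Psi(\beta):=\frac1n\sum_{i=1}^n\psi_{h_n}(\beta;Y_i,X_i)
-\hat W\bigg\{\frac1n\sum_{i=1}^n\psi_{h_n}(\beta;\hat Y_i,X_i)
-\frac1N\sum_{i=n+1}^{n+N}\psi_{h_n}(\beta;\hat Y_i,X_i)\bigg\}.
\]
This function is continuous in $\beta$.
The SD-CSE $\hat\beta_{\SD}$ is any estimator that solves $\hat\Psi(\beta)=0$ whenever a solution exists.
No restriction is placed on which root is chosen.

\subsection{Predict-then-debias convolution smoothed estimator (PTD-CSE)}

The smoothed check loss is $\ell_h(\beta;y,x):=\E\rho_\tau(y+hU-x^\top\beta)$.
When $\E|U|<\infty$, it is finite and convex in $\beta$, with gradient $\psi_h(\beta;y,x)$ by dominated convergence and \eqref{eq:noise}.
Let $\hat\beta_{\lab}$, $\hat\gamma_{\lab}$ and $\hat\gamma_{\unlab}$ be any minimizers, whenever these exist, of
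\[
\sum_{i=1}^n\ell_{h_n}(\cdot\,;Y_i,X_i),\qquad
\sum_{i=1}^n\ell_{h_n}(\cdot\,;\hat Y_i,X_i),\qquad
\sum_{i=n+1}^{n+N}\ell_{h_n}(\cdot\,;\hat Y_i,X_i),
\]
respectively. For a random $p\times p$ matrix $\tilde W$, the PTD-CSE is
\[
\hat\beta_{\PTD}:=\hat\beta_{\lab}-\tilde W(\hat\gamma_{\lab}-\hat\gamma_{\unlab}).
\]

\section{Asymptotic properties}\label{sec:theory}

For each estimator we list the assumptions, compare them with those of TDH, and state the limit law.
In every limit, both $n$ and $N$ tend to infinity.

\subsection{SD-CSE: asymptotic theory}

\begin{assumption}\label{as:id}
The vector $\beta_0$ minimizes $\E[\rho_\tau(Y-X^\top\beta)-\rho_\tau(Y)]$ over $\beta\in\R^p$.
\end{assumption}

\begin{assumption}\label{as:density}
Given $X$, the outcome $Y$ has a Lebesgue density $f_{Y|X}$.
Almost surely, this density is bounded by a fixed constant and is Lipschitz with a fixed constant $l_Y$.
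\end{assumption}

\begin{assumption}\label{as:moment}
$\E\|X\|^2<\infty$, and the matrix $H:=\E[f_{Y|X}(X^\top\beta_0)XX^\top]$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel satisfies $\E U=0$ and $\kappa_2:=\E U^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:h}
The bandwidth satisfies $0<h_n=o(n^{-1/4})$.
\end{assumption}

\begin{assumption}\label{as:yhat}
The event $\hat Y=X^\top\beta_0$ has probability zero.
\end{assumption}

Each of these follows from the assumption with the same number in TDH.
They require in addition that $\E\|X\|^4<\infty$, that $\sqrt n\,h_n\to\infty$, and that $K$ be symmetric, bounded and continuous and satisfy a pointwise tail condition.

The first result locates all roots at once.

\begin{proposition}\label{prop:rate}
Let Assumptions \ref{as:id}--\ref{as:h} hold, with $\hat W=O_p(1)$ and $n/N=O(1)$.
Then $\hat\Psi$ has a root with probability tending to one, and $\hat\beta_{\SD}-\beta_0=O_p(n^{-1/2})$.
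\end{proposition}

When $\sqrt n\,h_n\to\infty$, this contains the rate $o_p(h_n)$ in Proposition 3.1 of TDH.
To state the limit law, write $s:=\psi(\beta_0;Y,X)$ and $\hat s:=\psi(\beta_0;\hat Y,X)$, and set
\[
\Lambda_{\lab}:=\Var(s),\qquad \Lambda_{\unlab}:=\Var(\hat s),\qquad \Lambda_{\cov}:=\Cov(s,\hat s).
\]
The next result is Proposition 3.2 of TDH under our weaker assumptions.

\begin{proposition}\label{prop:SD}
Let Assumptions \ref{as:id}--\ref{as:yhat} hold, with $\hat W\to_pW_0$ for a constant matrix $W_0$ and $n/N\to r\in[0,\infty)$. Then
\[
\sqrt n(\hat\beta_{\SD}-\beta_0)\to_d N\big(0,H^{-1}\Lambda(W_0)H^{-1}\big),
\]
where $\Lambda(W_0):=\Lambda_{\lab}-\Lambda_{\cov}W_0^\top-W_0\Lambda_{\cov}+(1+r)W_0\Lambda_{\unlab}W_0^\top$.
\end{proposition}

\subsection{PTD-CSE: asymptotic theory}

The PTD-CSE regresses the surrogate on $X$, so Assumption~\ref{as:yhat} gives way to the following condition, which is implied by Assumptions 3 and 7--9 of TDH.

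\begin{assumption}\label{as:ptd}
Assumptions \ref{as:id}--\ref{as:moment} also hold with $(Y,\beta_0,H)$ replaced by $(\hat Y,\gamma_0,J)$, where $\gamma_0\in\R^p$ and $J:=\E[f_{\hat Y|X}(X^\top\gamma_0)XX^\top]$.
\end{assumption}

Write $\tilde s:=\psi(\gamma_0;\hat Y,X)$, and set
\[
\Sigma_{\lab}:=H^{-1}\E[ss^\top]H^{-1},\qquad
\Sigma_{\unlab}:=J^{-1}\E[\tilde s\tilde s^\top]J^{-1},\qquad
\Sigma_{\cov}:=H^{-1}\E[s\tilde s^\top]J^{-1}.
\]
We then recover Proposition 3.4 of TDH.

\begin{proposition}\label{prop:PTD}
Let Assumptions \ref{as:id}--\ref{as:h} and \ref{as:ptd} hold, with $\tilde W\to_pW_0$ for a constant matrix $W_0$ and $n/N\to r\in[0,\infty)$.
Then the three minimizers exist with probability tending to one, and
\[
\sqrt n(\hat\beta_{\PTD}-\beta_0)\to_d
N\big(0,\ \Sigma_{\lab}-\Sigma_{\cov}W_0^\top-W_0\Sigma_{\cov}^\top+(1+r)W_0\Sigma_{\unlab}W_0^\top\big).
\]
\end{proposition}

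Both limit laws include the case $r=0$, in which $N$ may grow arbitrarily fast.

\section{Conclusion}\label{sec:conclusion}

We have derived the limit laws of both estimators from one maximal inequality with an elementary proof.
The rate of the bandwidth enters only through a bias of order $h_n^2$, which explains why no lower bound on $h_n$ is needed.

The argument is meant for fixed $p$, since its constant grows with the dimension much faster than the one given by VC theory.
We have not treated the calibration step, the bootstrap intervals or the ensemble estimator that TDH also propose.

\appendix
\section*{Appendix}

Norms of vectors are Euclidean. For a function $g$ of one observation $Z_i$, write
\[
\G_ng:=\frac1{\sqrt n}\sum_{i=1}^n\{g(Z_i)-\E g(Z_i)\},\qquad
\G_Ng:=\frac1{\sqrt N}\sum_{i=n+1}^{n+N}\{g(Z_i)-\E g(Z_i)\}.
\]
In the lemmas, $\G_m$ is the same operator for a generic i.i.d.\ sample of size $m$.
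With $\|g\|_2:=(\E\|g(Z_1)\|^2)^{1/2}$, independence gives $\E\|\G_mg\|\le\|g\|_2$.

\section{Proofs}

The proofs in this section use Lemma~\ref{lem:pop}, on the population score $\Psi(\beta):=\E\psi(\beta;Y,X)$, and Lemma~\ref{lem:score}, on the fluctuations of the smoothed score.

\begin{proof}[Proof of Proposition \ref{prop:rate}]
\underline{$(i)$ uniform approximation.}
For $V\in\{Y,\hat Y\}$, let $D^V_\beta:=\psi_{h_n}(\beta;V,X)-\psi(\beta_0;V,X)$.
The two surrogate averages in $\hat\Psi$ have the same mean. Hence
\begin{equation}\label{eq:decomp}
\sqrt n\{\hat\Psi(\beta)-\Psi(\beta)\}=\xi_n+R_n(\beta),
\end{equation}
where
\begin{align*}
\xi_n&:=\G_ns-\hat W\big(\G_n-\sqrt{n/N}\,\G_N\big)\hat s,\\
R_n(\beta)&:=\G_nD^Y_\beta-\hat W\big(\G_n-\sqrt{n/N}\,\G_N\big)D^{\hat Y}_\beta
+\sqrt n\{\E\psi_{h_n}(\beta;Y,X)-\Psi(\beta)\}.
\end{align*}
Since $s$ and $\hat s$ are square integrable, $\xi_n=O_p(1)$.
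Uniformly over $\beta\in\R^p$, the last term of $R_n$ is $O(\sqrt n\,h_n^2)=o(1)$ by Lemma~\ref{lem:pop}(c), and the other terms are $O_p(1)$ by Lemma~\ref{lem:score} with $\delta=\infty$. Therefore
\[
e_n:=\sup_{\beta\in\R^p}\|\hat\Psi(\beta)-\Psi(\beta)\|=O_p(n^{-1/2}).
\]

\underline{$(ii)$ existence and rate.}
By Lemma~\ref{lem:pop}(b), for all unit vectors $v$ and all $t\ge0$,
\begin{equation}\label{eq:outward}
v^\top\hat\Psi(\beta_0+tv)\ge\lambda\min(t,\varepsilon)-e_n .
\end{equation}
Work on the event $e_n<\lambda\varepsilon$, whose probability tends to one.
If $\hat\Psi$ had no root, the map $v\mapsto-\hat\Psi(\beta_0+\varepsilon v)/\|\hat\Psi(\beta_0+\varepsilon v)\|$ would send the closed unit ball continuously into itself.
By Brouwer's theorem it would have a fixed point.
This would be a unit vector $v$ with $v^\top\hat\Psi(\beta_0+\varepsilon v)<0$, contrary to \eqref{eq:outward}.
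So a root exists.
At any root $\beta_0+tv$, inequality \eqref{eq:outward} gives $\min(t,\varepsilon)\le e_n/\lambda<\varepsilon$.
Thus $\|\hat\beta_{\SD}-\beta_0\|\le e_n/\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:SD}]
Apply Lemma~\ref{lem:score} again, now with $\delta=n^{-1/4}$.
For both $V=Y$ and $V=\hat Y$ we have $V\ne X^\top\beta_0$ almost surely, so the bound in that lemma tends to zero by dominated convergence.
Hence $R_n=o_p(1)$ uniformly on the ball $\|\beta-\beta_0\|\le n^{-1/4}$.
By Proposition~\ref{prop:rate}, $\hat\beta_{\SD}$ is a root in this ball with probability tending to one.
The same proposition and Lemma~\ref{lem:pop}(a) give $\sqrt n\,\Psi(\hat\beta_{\SD})=H\sqrt n(\hat\beta_{\SD}-\beta_0)+o_p(1)$.
Evaluating \eqref{eq:decomp} at $\hat\beta_{\SD}$ now yields
\begin{equation}\label{eq:expansion}
\sqrt n(\hat\beta_{\SD}-\beta_0)=-H^{-1}\xi_n+o_p(1).
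\end{equation}
The two samples are independent.
By the central limit theorem and Slutsky's lemma, $\xi_n$ has a centered normal limit with covariance
\[
\Var(s-W_0\hat s)+rW_0\Var(\hat s)W_0^\top .
\]
Since $\E s=0$, the matrix $\Lambda_{\cov}=\E[s\hat s^\top]$ is the mean of a scalar multiple of $XX^\top$, and so is symmetric.
The covariance therefore equals $\Lambda(W_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:PTD}]
The minimizers of a differentiable convex function are the roots of its gradient.
Thus $\hat\beta_{\lab}$, $\hat\gamma_{\lab}$ and $\hat\gamma_{\unlab}$ are the SD-CSEs for which the triple (outcome, surrogate, weight matrix) is
\[
(Y,Y,0),\qquad(\hat Y,\hat Y,0),\qquad(\hat Y,\hat Y,I_p),
\]
respectively; in the last case the two labeled averages cancel.
Assumption~\ref{as:yhat} holds in each case because $Y$ and $\hat Y$ have conditional densities.
So Proposition~\ref{prop:rate} gives existence, and \eqref{eq:expansion} gives
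\begin{align*}
\sqrt n(\hat\beta_{\lab}-\beta_0)&=-H^{-1}\G_ns+o_p(1),\\
\sqrt n(\hat\gamma_{\lab}-\gamma_0)&=-J^{-1}\G_n\tilde s+o_p(1),\\
\sqrt n(\hat\gamma_{\unlab}-\gamma_0)&=-\sqrt r\,J^{-1}\G_N\tilde s+o_p(1).
\end{align*}
It follows that
\[
\sqrt n(\hat\beta_{\PTD}-\beta_0)
=-\G_n(H^{-1}s-W_0J^{-1}\tilde s)-\sqrt r\,W_0J^{-1}\G_N\tilde s+o_p(1).
\]
The two leading terms are independent and $\E s=\E\tilde s=0$, so the central limit theorem gives the stated limit.
\end{proof}

\section{Supporting lemmas}

\begin{lemma}\label{lem:pop}
Under Assumptions \ref{as:id}--\ref{as:kernel}, the following hold.
\begin{itemize}
\item[(a)] $\Psi(\beta)=H(\beta-\beta_0)+o(\|\beta-\beta_0\|)$ as $\beta\to\beta_0$, and $\Psi(\beta_0)=0$.
\item[(b)] There are $\lambda,\varepsilon>0$ such that $v^\top\Psi(\beta_0+tv)\ge\lambda\min(t,\varepsilon)$ whenever $\|v\|=1$ and $t\ge0$.
\item[(c)] $\|\E\psi_h(\beta;Y,X)-\Psi(\beta)\|\le\frac12l_Y\kappa_2h^2\,\E\|X\|$ for all $\beta\in\R^p$ and $h>0$.
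\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ and $f$ be the conditional distribution function and density of $Y$ given $X$, so that $\Psi(\beta)=\E[X\{F(X^\top\beta)-\tau\}]$.

(a) The check loss is Lipschitz, and $Y\ne X^\top\beta$ almost surely.
By dominated convergence, $\Psi$ is the gradient of the objective in Assumption~\ref{as:id}, so $\Psi(\beta_0)=0$.
Since $f$ is bounded and continuous, dominated convergence also shows that $\Psi$ has derivative $H$ at $\beta_0$.

(b) Let $\lambda$ be half the smallest eigenvalue of $H$.
By (a), the claim holds for $t\le\varepsilon$ if $\varepsilon$ is small.
It extends to $t>\varepsilon$ because $t\mapsto(X^\top v)F(X^\top\beta_0+tX^\top v)$ is nondecreasing.

(c) By \eqref{eq:noise}, the difference equals $\E[X\{F(X^\top\beta-hU)-F(X^\top\beta)\}]$.
Now use $\E U=0$ and the Taylor bound $|F(a-hU)-F(a)+hUf(a)|\le\frac12l_Yh^2U^2$.
\end{proof}

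\begin{lemma}\label{lem:score}
Let $(V,X)$ be any random vector in $\R\times\R^p$ with $\E\|X\|^2<\infty$.
For all $m\ge1$, $h>0$ and $\delta\in(0,\infty]$,
\[
\E\sup_{\|\beta-\beta_0\|\le\delta}\big\|\G_m\{\psi_h(\beta;V,X)-\psi(\beta_0;V,X)\}\big\|
\le C_p\big(\E[\|X\|^2\I_A]\big)^{1/2},
\]
where $C_p$ depends only on $p$, and $A:=\{|V-X^\top\beta_0|\le\delta\|X\|+h|U|\}$.
For $\delta=\infty$, take $\I_A=1$.
\end{lemma}

\begin{proof}
By continuity, we may restrict $\beta$ to a countable dense subset of the ball.
Attach an independent copy $U_i$ of $U$ to each observation.
By \eqref{eq:noise}, the process in the statement is the conditional expectation, given the $(V_i,X_i)$, of
$\G_m\{\psi(\beta;V+hU,X)-\psi(\beta_0;V,X)\}$.
By Jensen's inequality, it suffices to bound the expected supremum of the latter process.

Outside $A$, the numbers $X^\top\beta-V-hU$ and $X^\top\beta_0-V$ have the same sign.
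So, with $Z:=(X^\top,V,U)^\top\in\R^{p+2}$ and $g(Z):=X\I_A$,
\[
\psi(\beta;V+hU,X)-\psi(\beta_0;V,X)
=g(Z)\,\I(X^\top\beta-V-hU>0)-g(Z)\,\I(X^\top\beta_0-V>0).
\]
Both terms have the form $g(Z)\I(\theta^\top Z>0)$ with $\theta\ne0$. Apply Lemma~\ref{lem:half} to each.
\end{proof}

In the last two lemmas, $d\ge2$ and $\I_\theta(z):=\I(\theta^\top z>0)$ for $\theta,z\in\R^d$.

\begin{lemma}\label{lem:half}
Let $Z_1,\dots,Z_m$ be i.i.d.\ in $\R^d$, and let $\Theta\subset\R^d\setminus\{0\}$ be countable and nonempty.
For every Borel function $g:\R^d\to\R^p$ with $\|g\|_2<\infty$,
\[
\E\sup_{\theta\in\Theta}\|\G_m(g\I_\theta)\|\le\big(2+2\sqrt{L_d}\big)\|g\|_2,
\]
where $L_d$ is the constant of Lemma~\ref{lem:cones}.
\end{lemma}

\begin{proof}
Fix $m$, $\Theta$ and the law of $Z_1$.
Let $c$ be the smallest constant such that the left side is at most $c\|g\|_2$ for all $g$.
The triangle inequality gives $c\le2\sqrt m$, so $c$ is finite.

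Take $g$ with $\|g\|_2=1$.
Apply Lemma~\ref{lem:cones} to the probability measure $\mu(B):=\E[\|g(Z_1)\|^2\I_B(Z_1)]$, and discard the sets $\Delta_j$ that miss $\Theta$.
The supremum to be bounded is $\max_jS_j$, where
\[
S_j:=\sup_{\theta\in\Theta\cap\Delta_j}\|\G_m(g\I_\theta)\|.
\]

\underline{$(i)$ the mean of $S_j$.}
For $\theta\in\Delta_j$, split $g\I_\theta=g\I_{B_j^c}\I_\theta+(g\I_{B_j})\I_\theta$.
The first term is the same function for all such $\theta$, and its norm is at most $1$.
In the second term, $\|g\I_{B_j}\|_2=\mu(B_j)^{1/2}\le1/2$.
By the definition of $c$, we get $\E S_j\le1+c/2$.

\underline{$(ii)$ the variance of $S_j$.}
This is the Efron--Stein argument.
Define $S_j^{(i)}$ like $S_j$, but with the summand $g(Z_i)\I_\theta(Z_i)$ replaced by zero and the centering unchanged.
Then $S_j^{(i)}$ does not depend on $Z_i$, and $|S_j-S_j^{(i)}|\le\|g(Z_i)\|/\sqrt m$.
The operators
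\[
\Pi_i:=\E[\,\cdot\mid Z_1,\dots,Z_i]-\E[\,\cdot\mid Z_1,\dots,Z_{i-1}]
\]
are projections onto mutually orthogonal subspaces of $L^2$, and $\Pi_iS_j^{(i)}=0$ by independence. Hence
\[
\Var(S_j)=\sum_{i=1}^m\E\big[\{\Pi_i(S_j-S_j^{(i)})\}^2\big]
\le\sum_{i=1}^m\E\big[(S_j-S_j^{(i)})^2\big]\le1 .
\]

There are at most $L_d$ indices $j$, so steps $(i)$ and $(ii)$ give
\[
\E\max_jS_j\le\max_j\E S_j+\Big\{\sum_j\Var(S_j)\Big\}^{1/2}\le1+\frac c2+\sqrt{L_d}.
\]
As $g$ was arbitrary, $c\le1+c/2+\sqrt{L_d}$. Since $c$ is finite, the claim follows.
\end{proof}

\begin{lemma}\label{lem:cones}
There is a constant $L_d$, depending only on $d$, with the following property.
For every Borel probability measure $\mu$ on $\R^d$, there are at most $L_d$ pairs of sets $(\Delta_j,B_j)$ such that the $\Delta_j$ cover $\R^d\setminus\{0\}$, each $B_j$ is Borel with $\mu(B_j)\le1/4$, and $\theta\mapsto\I_\theta(z)$ is constant on $\Delta_j$ for every $z\notin B_j$.
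\end{lemma}

We use the Minkowski--Carath\'eodory theorem in the following form \citep[Sections 7.7 and 8.8]{S86}.
Suppose that the cone $Q=\{w\in\R^d:a_i^\top w\ge0,\ 1\le i\le q\}$ contains no line.
Then every nonzero element of $Q$ is a positive combination of at most $d$ unit vectors of $Q$, each of which is orthogonal to $d-1$ linearly independent $a_i$.

\begin{proof}
For a tuple $v=(v_1,\dots,v_d)$ of vectors in $\R^d$, define
\[
\Delta(v):=\Big\{\sum_{a=1}^dt_av_a:\ t_1,\dots,t_d>0\Big\},\qquad
B(v):=\Big\{z:\ \min_av_a^\top z<0<\max_av_a^\top z\Big\}.
\]
If $z\notin B(v)$, then either all the $v_a^\top z$ are nonpositive, or all are nonnegative and one is positive.
Either way, $\I_\theta(z)$ is constant over $\theta\in\Delta(v)$.

Draw $z_1,\dots,z_k$ independently from $\mu$, and let $z_{k+1},\dots,z_{k+d}$ be the standard basis.
Call a unit vector an \emph{edge} if it is orthogonal to $d-1$ linearly independent $z_i$.
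Call a $d$-tuple $v$ of edges \emph{free} if $B(v)$ contains no $z_i$.
Our pairs will be the $(\Delta(v),B(v))$ with $v$ free, for a suitable outcome of the draws.

\underline{$(i)$ covering.}
Given $\theta\ne0$, choose signs $\sigma_i=\pm1$ with $\sigma_iz_i^\top\theta\ge0$.
The cone $Q:=\{w:\sigma_iz_i^\top w\ge0\text{ for all }i\}$ contains $\theta$.
It lies in an orthant, so it contains no line.
By the theorem above, $\theta\in\Delta(v)$ for a $d$-tuple $v$ of edges in $Q$, with entries repeated if necessary.
This tuple is free, because $\sigma_iz_i^\top v_a\ge0$ for all $i$ and $a$.

\underline{$(ii)$ number and measure.}
An edge is determined by $d-1$ indices and the sign of its first nonzero coordinate.
So every tuple of edges is determined by one of at most $L:=2^d(k+d)^{d^2}$ lists of indices and signs.
Fix a list, and condition on the at most $d^2$ draws that it names.
If it determines a tuple $v$ with $\mu(B(v))>1/4$, the remaining draws all miss $B(v)$ with probability at most $(3/4)^{k-d^2}$.
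Choose $k\ge d^2$, depending only on $d$, so large that $L(3/4)^{k-d^2}<1$.
By the union bound, there is an outcome in which every free tuple has $\mu(B(v))\le1/4$.
The lemma follows with $L_d:=L$.
\end{proof}

\end{document}
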